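# Self-Routing Optical 2-to-1 FIFO Multiplexers With a Limited Number of Recirculations: The Greedy Constructions Are Exactly Optimal for $k\ge(1-c)M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optical queues can be built from crossbar switches and fiber delay lines, but a packet can pass through only a limited number of fibers. For $M$ fibers and at most $k$ recirculations, Cheng et al. and Huang and Cheng found the best fiber delays under one routing rule, the $\mathcal C$-transform. We ask whether another rule can do better. We show that there is a small absolute constant $c>0$ such that, for $(1-c)M\le k\le M-1$, no self-routing 2-to-1 FIFO multiplexer has a larger buffer than their construction, and only their delays attain that buffer size. Here a route may be any sequence of fibers that is determined by the delay of the packet.

This is not only a fact about integer representations. If conflicts between packets are ignored and routes consist of distinct fibers, their construction remains optimal until $M-k$ reaches $(1+o(1))M/\log_2M$. It is then suboptimal at least until $M-k$ reaches $M/6$.

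## I. Introduction

An optical buffer has to keep its packets moving. In a construction by Switches and fiber Delay Lines (SDL), a packet is sent through fibers whose delays add up to the time that it must wait. Each pass weakens the signal. Cheng et al. [1] and Huang and Cheng [2] therefore asked how large a queue can be built from $M$ fibers if no packet makes more than $k$ passes.

We first recall their answer. Let $\mathcal A_M$ be the set of sequences $\mathbf d=(d_1,\dots,d_M)$ of positive integers with $d_i\le 1+\sum_{j<i}d_j$ for all $i$. The $\mathcal C$-transform [3] of $x$ scans $i=M,\dots,1$ and selects $d_i$ whenever it fits into what is left of $x$. For $\mathbf d\in\mathcal A_M$, it represents every $0\le x\le\sum_i d_i$. Let $B(\mathbf d;k)$ be the largest $B\le\sum_i d_i$ such that at most $k$ delays are selected for every $x\le B$, and put
$$G(M,k)=1+\max_{\mathbf d\in\mathcal A_M}B(\mathbf d;k).$$
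Thus $G(M,k)=2^M$ for $k\ge M$. For $1\le k\le M-1$, it was shown in [1] that every maximizing sequence is given by a greedy recursion. It was shown in [2] that there are at most two such sequences, and that they can be found from Euclid's algorithm. Each gives a 2-to-1 FIFO multiplexer, a linear compressor, and a linear decompressor of size $G(M,k)-1$.

This optimization is over the delays only. A designer could also change which fibers a packet uses and the order in which it uses them. The complexity bounds in [4] count components up to constant factors and do not involve $k$. The only bound that we know for arbitrary self-routing rules is the counting bound $B+1\le\sum_{i\le k}\binom Mi$. Its right side is already at least $2^{M-1}$ when $k\ge M/2$, whereas $G(M,k)$ is exponentially smaller than $2^M$ when $k/M$ is bounded away from one. Moreover, digit systems are known to be suboptimal in the related postage stamp problem [5], [6].

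Our contribution is to close this gap exactly for multiplexers when $k\ge(1-c)M$. We also find the point at which integer representations alone stop explaining the answer. Our constant $c$ is very small, and we do not compute it. For compressors and decompressors we obtain only the shorter range, with $M-k$ up to about $M/\log_2M$. Controllers that use more information than the delay of a packet are not considered.

The main idea is that, in a multiplexer, the time at which a packet enters a given fiber is a Lipschitz function of its delay. We search for a delay with a long route by shrinking an interval of delays. Where the fiber delays nearly double, we can force the use of about as many fibers as the $\mathcal C$-transform needs. Elsewhere we shrink the interval at random, and the Lipschitz property shows that few random steps are needed.

In Section II we state the results, and in Section III we prove the main theorem. Section IV concludes the paper. The remaining proofs are in the appendices.

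## II. The Main Results

We use the multiplexer model of [3]. Time is slotted, and $a(t)\le2$ packets arrive in slot $t$. With buffer size $B$, the queue length is $q(t)=\min\{(q(t-1)+a(t)-1)^+,B\}$. The first packet of slot $t$ has delay $q(t-1)$. The second has delay $q(t-1)+1$, and it is lost if this exceeds $B$.

**Definition 1 (Self-routing multiplexers)** A *self-routing multiplexer* with buffer size $B$ consists of an $(M+2)\times(M+2)$ crossbar switch, $M$ feedback fibers with positive integer delays $d_1\le\dots\le d_M$, and a *route* for each $x\in\{0,\dots,B\}$. The route of $x$ is a sequence of fibers with total delay $x$, and every packet with delay $x$ follows it. For every arrival pattern, no two packets may enter the same fiber in the same slot. The multiplexer has *at most $k$ recirculations* if every route has length at most $k$.

**Definition 2 ($k$-bases)** Positive integers $d_1\le\dots\le d_M$ form a *$k$-basis for $B$* if every integer $0\le x\le B$ is a sum of at most $k$ of them with distinct indices.

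In a multiplexer, a linear compressor, or a linear decompressor, packets with the same delay can arrive in every slot. A route therefore cannot repeat a fiber. So the delays of any self-routing construction of these queues form a $k$-basis.

The following theorem is our main result.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Suppose that $(1-c)M\le k\le M-1$. Then every self-routing multiplexer with $M$ fibers and at most $k$ recirculations has buffer size*
$$B\le G(M,k)-1.$$
*If equality holds, then its delays form one of the at most two optimal sequences of [2].*

**Corollary 4** *For every $\alpha<1$ there is $\rho<2$ such that, for large $M$, every self-routing multiplexer with $M$ fibers and at most $\alpha M$ recirculations has $B\le\rho^M$.*

**Proof.** Apply Theorem 3 and Lemma 8(iii) below with $M-k=\lfloor\min\{c,1-\alpha\}M\rfloor$. ∎

The next theorem, proved in Appendix H, shows what happens when conflicts are ignored.

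**Theorem 5** *Let $1\le k\le M-1$ and $z=M-k$.*

*(i) If $18z\le2^{\lfloor M/z\rfloor}$, then every $k$-basis for $B$ with $M$ elements has $B\le G(M,k)-1$.*

*(ii) Fix $\eta>0$. If $(1+\eta)M/\log_2M\le z\le M/6$, then there is a $k$-basis for $2^{M-2}-1$ with $M$ elements, while $G(M,k)=o(2^M)$ as $M\to\infty$.*

**Example 6** Let $M=13$ and $k=11$. The algorithm in [2] gives the delays
$$1,2,4,8,16,32,64,127,254,508,1016,2032,4064$$
and $B=8063$. The counting bound allows $B=8177$. By Theorem 5(i), no self-routing construction exceeds $8063$.

## III. Proof of Theorem 3

We need the following result.

**Theorem 7 [1], [2]** *Let $1\le k\le M-1$. Given $2\le s_1<\dots<s_k=M$, define a greedy sequence by $d_j=j$ for $j\le s_1$ and*
$$d_{s_i+j}=2d_{s_i}+(j-1)(1+d_{s_1}+\dots+d_{s_i}),\qquad 1\le j\le s_{i+1}-s_i .$$
*This sequence lies in $\mathcal A_M$, and $B(\mathbf d;k)=d_{s_1}+\dots+d_{s_k}$. Every sequence in $\mathcal A_M$ that maximizes $B(\mathbf d;k)$ is greedy, and there are at most two such sequences.*

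The next lemma is proved in Appendix A.

**Lemma 8** *(i) $G(M_1+M_2,k_1+k_2)\ge G(M_1,k_1)G(M_2,k_2)$. Also, $G(M,k)>G(M-1,k)$ for $k\ge1$, and $G(M,M-1)\ge2^M-1$.*

*(ii) If $h$ is a positive integer and $M-k\le M/(2h+2)$, then $G(M,k)\ge(1-2^{-h})^2G(M,k+1)$.*

*(iii) If $k\ge1$ and $z=M-k\ge2$, then $G(M,k)\le2^M\exp\left(-\frac{z-1}{2}\,2^{-M/(z-1)}\right)$.*

Now fix a self-routing multiplexer. If the route of $x$ uses fiber $f$, let $p_f(x)$ be the time from the arrival of the packet until it enters $f$.

**Lemma 9** *If $x<x'$ both use $f$, then $2-(x'-x)\le p_f(x')-p_f(x)\le x'-x$.*

**Proof.** The arrivals can change the queue length by $-1$, $0$, or $1$ in each slot. So a packet with delay $y$ can be followed, $\tau\ge0$ slots later, by a packet with any delay $y'\in[0,B]$ such that $1-\tau\le y'-y\le\tau+1$. The two packets collide at $f$ if $\tau=p_f(y)-p_f(y')$. Taking $(y,y')=(x,x')$ gives the first inequality, and taking $(y,y')=(x',x)$ gives the second. ∎

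We extend each $p_f$ to a 1-Lipschitz function on $\mathbb R$. We will use two consequences of Lemma 9.

- **(P1)** If every integer $x$ in an interval uses $f$, then $x-p_f(x)$ is constant on these integers.
- **(P2)** If $f$ and $f'$ occur in opposite orders in the routes of $x$ and $x'$, then $d_f+d_{f'}\le2|x-x'|$.

For (P2), add the inequalities $p_{f'}(x)\ge p_f(x)+d_f$ and $p_f(x')\ge p_{f'}(x')+d_{f'}$.

We identify each fiber with its index, and we write $(a,b]=\{a+1,\dots,b\}$. Put
$$\sigma(S)=\sum_{f\in S}d_f,\qquad D_i=1+d_1+\dots+d_i,\qquad e_i=D_{i-1}-d_i .$$
Until the final proof, we assume that $d_M\le B$. Then $e_i\ge0$, since otherwise the delay $D_{i-1}$ would have no route.

Let $w$ be a large absolute constant, and let $\epsilon=2^{-40w}$. Constants in $O(\cdot)$ are absolute and do not depend on $w$. The letter $C$ denotes constants that depend only on $w$.

Call fiber $i$ *tight* if $e_i\le\epsilon D_{i-1}$, and *loose* otherwise. Let $u$ be the number of loose fibers. Suppose that the fibers in $(i,i+h]$ are tight, where $h\le15w$. Each of them satisfies $(1-\epsilon)^h\le d_f/(2^{f-i-1}D_i)\le1$. Hence a set $S\subseteq(i,i+h]$ with *binary value* $y=\sum_{f\in S}2^{f-i-1}$ satisfies
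$$0\le yD_i-\sigma(S)\le2^{-20w}D_i. \tag{1}$$

The next two lemmas, proved in Appendix B, produce delays whose representations are both long and forced.

**Lemma 10** *Suppose that $d_1\le\dots\le d_M\le B$ is a $k$-basis for $B$ and that $e_i\le D_{i-1}/9$ for all $i$. Then $B\le B(\mathbf d;k)$.*

**Lemma 11** *Let $m\ge1$, $a<a'\le b-2$, and $b-a'\le4w$. Suppose that the fibers in $(a,b]$ are tight, and let $Q\subseteq(a'+2,b]$. Then there is a set $S^*\subseteq(a,b]$ with $S^*\cap(a'+2,b]=Q$ such that:*

*(i) every $S\subseteq(0,b]$ with $D_a/8\le\sigma(S)-\sigma(S^*)<D_a/2$ satisfies $S\cap(a,b]=S^*$;*

*(ii) $(1-(2/3)^m)\,D_{a'}/D_a\le G\big(a'-a,\ |S^*\cap(a,a']|+m+3\big)$.*

Lemma 10 will settle the case $u=0$. We now assume that $u\ge1$, and we describe the search for a delay with a long route.

An *$\ell$-window* is a dyadic interval $I=[n2^r,(n+1)2^r)$ with $D_\ell/16<|I|\le D_\ell/8$. A *state* of the search consists of a level $\ell$, an $\ell$-window $I$, a number $\beta$, and a *current route* for each integer $x\in I$. The current route is an initial part of the route of $x$ and has total delay $x-\beta$. We write $S(x)$ for its set of fibers. From now on, "uses" refers to current routes.

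A *node of level $i$* is a set $T=S(x)\cap(i,M]$ with $x\in I$. Its *range* is the interval $\beta+\sigma(T)+[0,D_i)$, which contains $x$. The node is *full* if $T\cup S$ is a node of level $i-6w$ for every $S\subseteq(i-6w,i]$. The following lemma, proved in Appendix C, shows that one full node determines the entry times for all routes in most of its range.

**Lemma 12** *Suppose that the fibers in $(i-6w,i]$ are tight and that a full node of level $i$ has its range starting at $t$. Put $U=D_{i-6w}$, and call fiber $i-6w+1+j$ "bit $j$". Then there is a number $o$ such that, for $6\le j<6w$ and $2^j\le(x-t)/U\le2^{6w}$,*
$$p_{\text{bit }j}(x)=o+\operatorname{dist}\big(x-t-2^jU,\ 2^{j+1}U\mathbb Z\big)+O(U). \tag{2}$$

Put $\ell_0=u+10w$. In a state $(\ell,I)$, the fibers above $\ell+w$ are *old*. The *slope* of $f$ is the increment of $p_f$ across $I$, divided by $|I|$. The search marks certain fibers as *wild*, and marks are never removed.

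A *random step* replaces $(\ell,I)$ by $(\ell-w,I')$, where $I'$ is a uniformly random $(\ell-w)$-window inside $I$. A *phase* is a maximal run of random steps. We generate a phase by choosing a uniform point $\xi$ in its first window. For a step from $(\ell,I)$, let $I^r$ be the $(\ell-rw)$-window that contains $\xi$, whether or not the phase reaches it. We use three terms for such a step.

- The step is *clean* if $\ell-12w\ge\ell_0$ and the fibers in $(\ell-12w,\ell+3w]$ are tight. Only $O(u)$ steps are not clean.
- A clean step is *porous* if the following event $\mathcal E$ has probability at least $2^{-w}$: the window $I^{10}$ is farther than $D_{\ell-w}$ from the ends of $I$, and it meets the range of no full node of level $\ell-w$.
- A clean step is *well placed* if there is a full node of level $\ell-w$, with $t$ and $U$ as in Lemma 12, such that the closure of $I^4$ lies in $(t+2^{5w}U,\,t+2^{6w}U)$ and avoids $t+2^{4w}U\mathbb Z$.

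In the last two definitions, the nodes are those of the state $(\ell,I)$.

A state $(\ell,I)$ is *ready* if the following conditions hold.

- **(R1)** We have $\ell-w\ge\ell_0$, and the fibers in $(\ell-5w,\ell+3w]$ are tight.
- **(R2)** Some fiber $g\in(\ell,\ell+3w]$ is used by every $x\in I$, and some fiber in $(\ell,\ell+3w]$ is used by none.
- **(R3)** Every fiber above $g$ that precedes $g$ in a current route is wild and lies above $\ell+3w$.
- **(R4)** The total delay $o(x)$ of these fibers in the route of $x$ has spread $\delta=\max o-\min o\le D_{\ell-5w}$.

**Algorithm 13** Fix $m\ge1$. Start with $\ell=M-u-3w-1$, $\beta=0$, and the $\ell$-window that contains $0$. Mark all fibers above $\ell$ as wild. Repeat the following while $\ell\ge\ell_0$.

*Step 1.* Mark as wild every old fiber that is used in $I$ and whose slope has absolute value less than $1-2^{-2w}$.

*Step 2.* If the state is ready, the previous operation was a random step, and none of the last ten operations was a porous step, then go to Step 3. Otherwise make a random step and skip Step 3.

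*Step 3 (planned move).* Let $a\ge\ell_0$ be the least level such that the fibers in $(a-4w,\ell]$ are tight and $\delta\le D_{a-4w}$. Truncate every current route just before $g$. By (P1), this gives a new value of $\beta$. Apply Lemma 11 with $a'=\ell-10$, $b=g-1$, and $Q=S(x_1)\cap(a'+2,b]$, where $x_1$ is the midpoint of $I$. Move to level $a$ and to an $a$-window inside
$$\beta+\min o+\sigma(S^*)+[D_a/4,\ D_a/2). \tag{3}$$

At the end, output any integer $x^*$ in the window. If the starting level is below $\ell_0$, output $0$.

The first window lies in $[0,B]$, because some fiber $j>\ell$ is tight and so $D_\ell\le2d_j\le2B$. In Step 3 we have $a\le\ell-w$. The interval (3) lies within $2D_{a'+2}<|I|/2$ of $x_1$, so the windows are nested. Since $\delta\le D_a/8$, Lemma 11(i) shows that every $x$ in the new window satisfies $S(x)\cap(a,b]=S^*$. By (P1), the fibers of $S^*$ then have slope at least $1-2/|I|$, so they receive no new marks.

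Let $R$ be the number of random steps, and let $P\le R$ be the number of planned moves. Let $\mathcal W$ be the set of wild fibers. Let $\mathcal V$ consist of the fibers above the starting level and the sets $(\ell-w,\ell]$ passed by random steps. Both sets grow during the search, and $\mathcal W\subseteq\mathcal V$. None of the following bounds depends on $m$. The next two lemmas are proved in Appendices D and E.

**Lemma 14** *The expected number of porous steps is at most $Cu+O(2^{-2w})\,\mathbb ER$.*

**Lemma 15** *(i) Given the past, a clean step that is not porous is well placed with probability $1-O(2^{-w})$.*

*(ii) At the end of the search, $\mathbb E|\mathcal W|\le Cu+O(w2^{-w})\,\mathbb ER$.*

We also use a weighted form of the folklore fact that $n$ points on a line determine $O(n)$ scales of distance. A *gap* of a finite set $E\subset\mathbb R$ is the distance between two consecutive points. For a set $\mathcal F$ of fibers, put
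$$\omega(E;\lambda,\Lambda)=\sum_{\text{gaps }\phi\le\Lambda}\min\{1,\phi/\lambda\},\qquad E(\mathcal F,x)=\{0\}\cup\{p_f(x),\ p_f(x)+d_f: f\in\mathcal F\}.$$
The next lemma is proved in Appendix F.

**Lemma 16** *(i) Adding a point to $E$ increases $\omega$ by an amount between $0$ and $2$.*

*(ii) If $\lambda_{n+1}\le\lambda_n/2$ and $\Lambda_{n+20}\le\lambda_n$ for all $n$, then $\sum_n\omega(E;\lambda_n,\Lambda_n)=O(|E|)$.*

*(iii) The differences of points of $E$ that have absolute value at most $\Lambda$ can be covered by $O((1+\omega(E;\lambda,\Lambda))^2)$ intervals of length $\lambda$.*

*For the remaining parts, let fiber $i$ be tight, and call the fibers above $i$ long. Suppose that $\omega(E(\mathcal W,x_0);\lambda,3D_i)<1$, and consider delays $x$ with $|x-x_0|\le D_i/4$. Regard the start of a route as a long wild fiber with $p=d=0$. If $f,f'$ are successive long fibers of a route, call $p_{f'}(x_0)-p_f(x_0)-d_f$ their mismatch.*

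*(iv) Every mismatch has absolute value at most $2D_i$. In any one route, the mismatches between two wild fibers have total absolute value $O(\lambda)$.*

*(v) Fix a fiber $g$, and consider the routes that use $g$ and in which all long fibers before $g$ are wild. Over these routes, the total delay of the long fibers before $g$ varies by $O(\lambda)$.*

Consider a clean step from level $\ell$ whose phase reaches $I^4$. Call the step *calm* if, with $\mathcal W$ and $\mathcal V$ as they are at $I^4$, some integer $x_0\in I^4$ satisfies
$$\omega\big(E(\mathcal W,x_0);D_{\ell-12w},3D_{\ell-3w}\big)<1,\qquad \omega\big(E(\mathcal V,x_0);D_{\ell-6w},3D_{\ell-3w}\big)\le2^{w/100}. \tag{4}$$
The next lemma is proved in Appendix G.

**Lemma 17** *Suppose that a clean step from level $\ell$ is well placed and calm. Given the past up to $I^4$, the probability that the phase reaches $(\ell-6w,I^6)$ and this state is not ready is $O(2^{-w/25})$.*

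We can now bound the number of random steps.

**Lemma 18** *If $w$ is large enough, then $\mathbb ER\le Cu$.*

**Proof.** Here $\mathcal W$ and $\mathcal V$ denote the final sets. Note that $x^*$ lies in every window that is reached.

We first bound $P$. Every planned move is followed by a random step. Suppose that the move goes from level $\ell$ to level $a$ and that the following step is clean. The minimality of $a$ gives $\delta>D_{a-4w-1}$. By (R3) and Lemma 16(v), this forces
$$\omega\big(E(\mathcal W,x^*);D_{a-5w},3D_{\ell+3w}\big)\ge1 .$$
Each move descends at least $w$ levels, so Lemma 16(ii) applies to these moves. Hence $P=O(u+|\mathcal W|)$.

Next, suppose that a clean step reaches $I^4$ and is not calm. By Lemma 16(i), condition (4) fails at $x^*$ for the final sets. By Lemma 16(ii), the number of such steps is $O(|\mathcal W|+2^{-w/100}|\mathcal V|)$. Note that $|\mathcal V|\le wR+Cu$.

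Now consider a step that is not among the last six of its phase and is not within ten operations of a porous step. By Step 2, the state six steps later is not ready. So the step is not clean, or not well placed, or not calm, or the event of Lemma 17 occurs. There are at most $P+1$ phases. Taking expectations and using Lemmas 14, 15, and 17, we obtain
$$\mathbb ER\le Cu+O(w2^{-w/100})\,\mathbb ER .$$
Since $R\le M$, the lemma follows for large $w$. ∎

**Proof of Theorem 3.** First suppose that $d_M\le B$. If $u=0$, then Lemma 10 gives $B\le B(\mathbf d;k)\le G(M,k)-1$. In the case of equality, $\mathbf d$ is a maximizing sequence, and Theorem 7 applies.

Now let $u\ge1$. By Lemma 18, some run of Algorithm 13 has $P\le R\le Cu$. Let $(a_r,a'_r]$, $1\le r\le P$, be the ranges of its planned moves. They are disjoint and contain no loose fiber. Let $M_0$ be the number of fibers outside these ranges. Then $M_0\le C_1u$ and $P\le C_1u$, for a constant $C_1$ that does not depend on $m$.

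Let $k_r=|S^*\cap(a_r,a'_r]|$ for the $r$th move. The route of $x^*$ contains all of these sets, so $\sum_rk_r\le k$. Every ratio $D_i/D_{i-1}$ is at most $2$, and it is at most $2(1-\epsilon/2)$ when $i$ is loose. Lemmas 11(ii) and 8(i) therefore give
$$B+1\le D_M\le(1-\epsilon/2)^u\,2^{M_0}\prod_{r}\frac{D_{a'_r}}{D_{a_r}}\le\frac{(1-\epsilon/2)^u}{(1-(2/3)^m)^{C_1u}}\;G(M,k+C_2u),$$
where $C_2=(m+4)C_1$.

Choose $m$ so that the fraction is at most $(1-\epsilon/4)^u$. Then choose $h$ so that $(1-\epsilon/4)(1-2^{-h})^{-2C_2}<1$, and put $c=1/(2h+2)$. Repeated use of Lemma 8(ii) gives $B+1<G(M,k)$.

Finally, suppose that $d_M>B$. Delete the fibers longer than $B$, which are never used, and let $M'<M$ fibers remain. Then $B+1\le G(M',k)$. This follows from the cases above if $k<M'$, and from counting if $k\ge M'$. By Lemma 8(i), $G(M',k)<G(M,k)$. ∎

## IV. Conclusion

We have shown that the constructions of [1], [2] are the largest self-routing 2-to-1 FIFO multiplexers when $k\ge(1-c)M$. Integer representations account for this only until $M-k$ is about $M/\log_2M$. Beyond that point, the proof has to use conflicts between packets. We have not determined the largest admissible $c$. We also do not know whether Theorem 3 holds for linear compressors and decompressors, for which only one inequality of Lemma 9 is available.

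## Appendix A: Proof of Lemma 8

(i) Take optimal sequences for $(M_1,k_1)$ and $(M_2,k_2)$. Multiply the second by $G_1=G(M_1,k_1)$ and append it to the first. The result lies in $\mathcal A_{M_1+M_2}$. For $x_1<G_1$ and $x_2<G(M_2,k_2)$, the $\mathcal C$-transform of $x_1+G_1x_2$ consists of those of $x_1$ and $x_2$. This proves the first claim. For the second, append the delay $G(M-1,k)$ to an optimal sequence. For the third, use powers of two.

(ii) For a greedy sequence, put $\Sigma_j=1+\sum_{s_i<j}d_{s_i}$. The pair $(d_j,\Sigma_j)$ starts at $(1,1)$ and changes $M-1$ times:

- for $j\in\{s_1,\dots,s_{k-1}\}$, by a *doubling* $(d,\Sigma)\mapsto(2d,\Sigma+d)$;
- for the other $z=M-k$ values of $j$, by an *addition* $(d,\Sigma)\mapsto(d+\Sigma,\Sigma)$.

Every such word that begins with an addition comes from a greedy sequence. We always have $\Sigma_j\le d_j$, and $B(\mathbf d;k)+1=d_M+\Sigma_M$.

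Claim (ii) is trivial for $z\le0$, and it follows from (i) for $z=1$. For $z\ge2$, an optimal word for $(M,k+1)$ has $M-z$ doublings in at most $z$ runs. So it contains $2h+1$ consecutive doublings. Change the middle one to an addition.

Before the change, these operations take $(d,\Sigma)$ to a pair with both entries at most $2^{2h+1}d$. Any $h$ consecutive doublings take $(d,\Sigma)$ to a pair with both entries at least $(2^h-1)d$. So after the change, both entries are at least $2(2^h-1)^2d$. The later operations are linear with nonnegative coefficients, and (ii) follows.

(iii) Let $j_1<\dots<j_z$ be the indices of the additions in an optimal word. A doubling preserves $d-\Sigma$, and an addition at $j$ sets it to $d_j$. Hence, for $r\ge2$,
$$d_{j_r+1}=2d_{j_r}-d_{j_{r-1}}\le2d_{j_r}\left(1-2^{-(j_r-j_{r-1})-1}\right).$$
Now use $G(M,k)\le2d_M$ and the convexity of $2^{-x}$. ∎

## Appendix B: Proofs of Lemmas 10 and 11

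We begin with two observations. The first is a finite version of the usual criterion for unique expansions in noninteger bases [7].

*A uniqueness criterion.* Let $S^*\subseteq(a,b]$, let $r$ be a number, and put $r_i=r+\sigma(S^*\cap(a,i-1])$. Suppose that every $i\in(a,b]$ satisfies
$$r_i<d_i\ \text{ if }i\notin S^*,\qquad r_i\ge e_i\ \text{ if }i\in S^*. \tag{5}$$
Then every $S\subseteq(0,b]$ with $\sigma(S)=\sigma(S^*)+r$ agrees with $S^*$ on $(a,b]$. Otherwise, let $i>a$ be the largest disagreement. If $i\in S$, then $r_i\ge d_i$. If $i\in S^*$, then $d_i+r_i<D_{i-1}$. Both contradict (5).

*Largest admissible sets.* Suppose that $e_i\le D_{i-1}/9$ on $(a,a']$, and let $d_{a'}\le N\le D_{a'}$. For $i,j$ in this range with $0<i-j\le3$, we have $e_i\le8D_{j-1}/9\le d_j$.

Call $S\subseteq(a,a']$ *admissible* if $\sigma(S)<N$ and $\sigma(S\cap(a,i-1])<d_i$ for every $i\in(a,a']\setminus S$. Let $S$ be an admissible set of maximum size. We claim that
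$$N\le D_a\,G(a'-a,|S|),\quad\text{and $S$ meets any three consecutive fibers of }(a,a']. \tag{6}$$

For the inequality, put $d'_i=\lceil d_i/D_a\rceil$ for $i\in(a,a']$, and put $N'=\lceil N/D_a\rceil$. Since the ceiling is subadditive, $\mathbf d'\in\mathcal A_{a'-a}$ and $N'\le1+\sum d'_i$. In the $\mathcal C$-transform of any $x<N'$, the selected terms below an unselected index $i$ add up to at most $d'_i-1$. Multiplying by $D_a$ shows that the selected set is admissible. Hence $N'\le G(a'-a,|S|)$.

For the second claim, suppose that $S$ misses $j,j+1,j+2$, with $j$ as large as possible. If $j+2=a'$, add $j+1$ to $S$. The new sum is less than $D_{j+1}-d_j\le d_{a'}\le N$. If $j+2<a'$, replace $j+3$ by $j+1$ and $j+2$. The new sum below $j+3$ is less than $D_{j+2}-d_j\le d_{j+3}$. In both cases we obtain a larger admissible set, which is impossible.

**Proof of Lemma 10.** Take $a=0$, $a'=M$, and $N=B+1$. By (6), the set $S$ satisfies (5) with $r=0$; here we use that $e_i=0$ for $i\le3$. So $S$ is the only representation of $\sigma(S)\le B$, and $|S|\le k$. The $\mathcal C$-transform of every $x\le B$ is admissible, so it has at most $k$ terms. ∎

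**Proof of Lemma 11.** If $a'-a<m+3$, put $v=a+1$ and $S_0=\emptyset$. Otherwise take $S$ as above, with $N=D_{a'}-D_{a'-m}$. Let $v$ be the largest element of $(a,a']\setminus S$. Since $\sigma(S)<N$, we have $v>a'-m$. Put $S_0=(S\cap(a,v])\setminus\{\min S\}$. In both cases, let
$$S^*=S_0\ \cup\ \big(\{v+1,v+3,\dots\}\cap(v,a'+2]\big)\ \cup\ Q .$$
Part (ii) is trivial in the first case. In the second, it follows from (6), $|S_0|\ge|S|-m$, and $D_{a'-m}\le(2/3)^mD_{a'}$.

For (i), we check (5) for $D_a/8\le r<D_a/2$. Note that $r<d_{a+1}$. Also, tightness gives $d_j\ge e_i$ whenever $a<j<i\le b$ and $i-j\le4w$.

Let $i\notin S^*$. If $i\le v$, then either $r_i=r<d_i$, or $r_i\le\sigma(S\cap(a,i-1])<d_i$ because $\min S$ was removed. If $i>v$, then some $j\notin S^*$ with $j>a$ lies at most $4w$ below $i$. Hence $r_i<D_{i-1}-d_j\le d_i$.

Let $i\in S^*$. If $i\le a+7$, then $r\ge e_i$. Otherwise, by (6) or by the alternating part of $S^*$, some $j\in S^*$ lies at most $4w$ below $i$. Hence $r_i\ge d_j\ge e_i$. ∎

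## Appendix C: Proof of Lemma 12

We measure time in units of $U$. Let $T$ be the full node. For each $0\le y<2^{6w}$, choose a delay $x_y$ with node $T$ whose bits have binary value $y$. By (1), $|x_y-t-y|\le1$. So $|x_y-x_{y'}|\le|y-y'|+2$.

For a bit or a member of $T$ in the route of $x_y$, say $f$, let $r_f(y)$ be the binary value of the bits before $f$. Suppose that the same members of $T$ precede $f$ at $y$ and at $y'$. The Lipschitz property then gives
$$|r_f(y)-r_f(y')|\le|y-y'|+4. \tag{7}$$

Let $f$ be a member of $T$ or a bit $j\ge5$. Consider a maximal interval of values of $y$ on which $f$ is used. We claim that the bits that are at least $3$ and lower than $f$ all stay on one side of $f$ throughout this interval.

Successive uses of bit $3$ are at most $9$ apart in $y$, so by (P2) it stays on one side of $f$. Any other bit, and any member of $T$, keeps its side as long as it remains in use. Now let a bit $n>3$ below $f$ come into use as $y$ increases to $y+1$. Let $V$ be the value of the bits below $n$ that precede $f$ at $y$. By (7), $V\ge2^n-5$ if bit $n$ precedes $f$, and $V\le5$ otherwise. In both cases bit $n$ is on the same side as bit $3$. This proves the claim.

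In particular, all bits $j\ge3$ are always preceded by the same members of $T$. Let $o$ be their total delay.

Call an interval of use of a bit *reversed* if the lower bits from $3$ upward follow that bit. Suppose that some bit $j\ge6$ has a reversed interval, and let $y$ be the least starting point of such an interval. Then $r_3(y+8)\ge64$ and $r_5(y+32)\ge64$, where the subscripts denote bits. By (7),
$$r_3(y-1)\ge51,\qquad r_5(y-1)\ge27 .$$
At $y-1$, no bit $j\ge6$ precedes bit $3$ or bit $5$. The first inequality therefore forces bit $5$ to precede bit $3$. By the claim, bit $5$ then precedes bit $4$ as well. So $r_5(y-1)\le7$, a contradiction.

It follows that $p_{\text{bit }j}(x_y)=o+(y\bmod2^j)+O(1)$ whenever $y$ uses a bit $j\ge6$. This proves (2) on the intervals of use. Between two such intervals, the function falls by $2^j+O(1)$ over a distance of $2^j$. Since it is 1-Lipschitz, (2) holds there too. ∎

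## Appendix D: Proof of Lemma 14

Put $\gamma=2^{-9w}$. For a state $(\ell,I)$, define
$$\Phi=\sum_T(\rho_T+\gamma).$$
Here $T$ runs over the nodes of level $\ell+3w$, and $\rho_T$ is the fraction of $I$ covered by the range of $T$. The ranges cover $I$, so $\Phi\ge1$. Initially $\Phi\le2^{u+2}$. A step that is not clean multiplies $\Phi$ by at most $2^{w+1}/\gamma$.

*Planned moves.* By (R2), every current route uses one fiber of $(\ell,\ell+3w]$ and omits another. Both are longer than $|I|$, so $\rho_T=1$ for every $T$. By (P2), the node $T$ determines which of its members precede $g$. By (R3), these members and $S^*$ determine the node of level $a+3w$ after the move. So the number of nodes does not increase, and neither does $\Phi$.

*Clean steps.* Consider a clean step, and let $\Phi_r$ be the value after $r$ random steps. We take $r=10$ if the step is porous and $r=1$ otherwise. In the porous case, Step 2 guarantees that all ten steps are made.

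Extend $T$ in all $2^{rw}$ ways to level $\ell+3w-rw$. The ranges of the extensions have the range of $T$ as their union. By (1), their total length exceeds its length by at most $\gamma|I|/2$. So the expected sum of the fractions of $I^r$ that they cover is at most $\rho_T+\gamma/2$.

At most three of these ranges meet $I^r$. None does unless $I^r$ meets the range of $T$, which has probability at most $\rho_T+2^{3-w}$. So the expected number of resulting nodes is at most $3(\rho_T+2^{3-w})$. Summing over $T$ gives $\mathbb E\Phi_r\le(1+3\gamma)\Phi$.

*Porous steps.* Now let $r=10$, and put $\theta=1+2^{-6w}$. Give weight $\theta$ to a node of level $\ell-7w$ if it extends a node of level $\ell-w$ that is not full and whose range lies inside $I$. Give weight $1$ to every other node.

A node that is not full lacks at least one of its $2^{6w}$ extensions, and $\theta(2^{6w}-1)\le2^{6w}$. So the first estimate above still holds with these weights, and the second at most doubles. On the event $\mathcal E$, every node of $I^{10}$ has weight $\theta$. Hence
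$$\mathbb E\big[\theta^{\mathbf 1_{\mathcal E}}\Phi_{10}\big]\le(1+6\gamma)\Phi .$$
By Jensen's inequality,
$$\mathbb E\ln\Phi_{10}\le\ln\Phi+6\gamma-2^{-7w-1}.$$

Scan the operations in order. Whenever an ungrouped porous step occurs, group it with the next nine steps. If $N$ groups are formed, then there are at most $10N$ porous steps. Summing the conditional estimates over the groups and the remaining operations gives
$$0\le Cu+6\gamma\,\mathbb ER-2^{-7w-1}\,\mathbb EN .$$
This proves the lemma. ∎

## Appendix E: Proof of Lemma 15

(i) The window $I^{10}$ is within $D_{\ell-w}$ of an end of $I$ with probability $O(2^{-w})$. Since the step is not porous, $I^{10}$ meets the range of a full node with probability $1-O(2^{-w})$.

Choose a subfamily of these ranges that has the same union and covers no point more than twice. It has $O(|I|/D_{\ell-w})$ members. For each member, consider the points $\xi$ for which $I^{10}$ meets it but $I^4$ fails the condition for being well placed in it. These points have measure $O(2^{-w}D_{\ell-w})$, and (i) follows.

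(ii) During a phase, the slope $\pi_f$ of each fiber is a martingale with values in $[-1,1]$. Suppose that $1-|\pi_f|=O(2^{-3w})$ when $f$ becomes old. Apply the maximal inequality to the nonnegative martingale $1-\pi_f$ or $1+\pi_f$. It shows that $f$ is marked during the phase with probability $O(2^{-w})$.

Consider a phase that starts at level $a$. The fibers above $a$ that it uses are already wild or belong to the last set $S^*$, so they receive no new marks. The other fibers become old in groups of $w$. For $r\ge2$, group $r$ is $(a-(r-1)w,\ a-(r-2)w]$, and it becomes old after $r$ steps.

Let $r\ge4$, and suppose that the step made four steps earlier is well placed. Group $r$ then consists of the bits $4w,\dots,5w-1$ of the full node. For these bits, the distance function in (2) is linear on $I^4$. So their slopes are $\pm1+O(2^{-3w})$.

Let $r\in\{2,3\}$, and suppose that the phase follows a planned move and begins with a clean step. Put $j=a-(r-1)w$, and let $y$ be the binary value of $S(x)\cap(j,a]$. By (1), there is a constant $t'$ such that
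$$(y-2^{-20w})D_j\le x-t'\le(y+1)D_j+\delta .$$
Both $\delta$ and the length of the window after $r$ steps are at most $D_{j-w}$. So $y$ is constant on that window with probability $1-O(2^{-w})$. In that case, each fiber of the group is used by no $x$ or by every $x$. A fiber used by no $x$ is never marked. A fiber used by every $x$ has slope $1-O(2^{-3w})$ by (P1).

By (i) and Lemma 14, the expected number of groups not covered by these cases is at most $Cu+O(2^{-w})\,\mathbb ER$. Each has $w$ fibers. Adding the $O(u+w)$ initial marks proves (ii). ∎

## Appendix F: Proof of Lemma 16

(i) A new point splits one gap or creates one gap, and $\min\{1,\phi/\lambda\}$ is subadditive in $\phi$.

(ii) Fix a gap $\phi$. The terms with $\lambda_n\ge\phi$ add up to at most $2$. At most $20$ indices satisfy $\lambda_n<\phi\le\Lambda_n$.

(iii) Two intervals cover the differences of absolute value at most $\lambda$. Let $E'$ be the set of points of $E$ that have another point of $E$ at a distance in $(\lambda,\Lambda]$. Each point of $E'$ is an end of an interval of length $\lambda$ that is covered by gaps of size at most $\Lambda$. These gaps contribute at least $1$ to $\omega$.

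Take a maximal $3\lambda$-separated subset of $E'$. A gap overlaps the intervals of at most two of its points, so it has at most $2\omega$ points. Thus $E'$ is covered by $O(\omega)$ intervals of length $\lambda$, and (iii) follows.

(iv) At $x$, the time between successive long fibers lies in $[0,D_i)$. Replacing $x$ by $x_0$ changes it by at most $D_i/2$. This proves the first claim.

A mismatch between wild fibers $f,f'$ is the signed length of an interval whose ends lie in $E(\mathcal W,x_0)$. This interval consists of gaps of size at most $3D_i$, and it lies within $2D_i$ of $p_{f'}(x)$. Every actual long fiber has delay at least $d_i\ge D_i/3$, so each point belongs to $O(1)$ of these intervals. Since $\omega<1$, the gaps of size at most $3D_i$ have total length less than $\lambda$. This proves the second claim.

(v) Let $f$ be the last long fiber before $g$. By (iv), the total delay in question is $p_f(x_0)+d_f+O(\lambda)$. As the route varies, the points $p_f(x_0)+d_f$ belong to $E(\mathcal W,x_0)$ and stay in an interval of length $2D_i$ around $p_g(x_0)$. So they differ by less than $\lambda$. ∎

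## Appendix G: Proof of Lemma 17

Fix a full node that makes the step well placed, and use the notation of Lemma 12 for it. Fix $x_0$ as in (4). In this appendix, "old" and "wild" refer to the state $I^4$. So the old fibers are those above $\ell-3w$. The others are the bits below $4w$ and the fibers below bit $0$.

*Step 1: The routes fall into few classes.* Define the *end* of a route as its entry into the first fiber of the last set $S^*$. If there has been no planned move, let the end be the departure. By (P1), the end occurs at time $x$ minus a constant. All old fibers before the end lie in $\mathcal V$.

Let $f$ be an old fiber that is used in $I^4$ and is not wild. Since $|I^4|\le2^{3w}U$, we have on $I^4$
$$p_f(x)-p_f(x_0)=\pm(x-x_0)+O(2^wU). \tag{8}$$

Fix $x\in I^4$. Let $f'$ be the first such fiber in its route that has the plus sign and precedes the end. If there is none, let $f'$ be the end. Let $f$ be the last old fiber before $f'$ that is not wild, and put $\kappa=2$. If there is none, let $f$ be the start, and put $\kappa=1$. Every old fiber between $f$ and $f'$ is wild.

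By (8), the other fibers between $f$ and $f'$ have total delay
$$\kappa(x-x_0)+(\text{sum of the mismatches from }f\text{ to }f')+O(2^wU).$$
By Lemma 16(iv), the mismatches other than the first and the last contribute $O(U)$. The first and the last have absolute value at most $2D_{\ell-3w}$. They are differences of points of $E(\mathcal V,x_0)$, with one point added for the end.

Put $Y=\lfloor(x-t)/(2^wU)\rfloor$. Put $Z=\sum_j2^{j-w}$, where $j$ runs over the bits $j\ge w$ between $f$ and $f'$. By (4) and parts (i) and (iii) of Lemma 16, there is a set $\Theta$ of $O(2^{w/25})$ integers such that
$$Z-\kappa Y\in\Theta\qquad\text{for every }x\in I^4 .$$
The set $\Theta$ is determined by the past up to $I^4$.

*Step 2: Most values of $Y$ are good for all classes.* Put $s=\lfloor w/5\rfloor$. Divide the lowest $4s$ base-4 digits into four blocks of $s$ digits, numbered from the lowest. Call $Y$ *good* if the following hold for all $\kappa\in\{1,2\}$ and all $Z\in\kappa Y+\Theta$, taken modulo $4^{4s}$:

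- (a) $Y$ and $Z$ have a binary one in a common position in block 1, and also in block 4;
- (b) $Y$ has a one in block 2, and it has both a one and a zero in block 3;
- (c) if $\kappa=2$, then $Y$ and $Z$ differ in block 3.

Expose the digits of a uniform $Y$ modulo $4^{4s}$, starting from the lowest. If the next digit of $Y$ is $n$, then that of $Z$ is $\kappa n+n_0\bmod4$, where $n_0$ is already known. For $n=3$, the two digits have a common one unless the digit of $Z$ is $0$. In that case they have a common one for $n=2$. If $\kappa=2$, the two digits are equal for exactly one $n$. So the fraction of residues that are not good is
$$O\big(|\Theta|(3/4)^s\big)=O(2^{-w/25}).$$

On $I^4$, the number $Y$ runs through at least $2^{2w-5}\ge4^{4s}$ consecutive values. Each occurs in $I^6$ with probability $O(2^{-2w})$. Hence, with probability $1-O(2^{-w/25})$, every $x\in I^6$ has a good $Y$. We assume this from now on. On $I^6$, the number $Y$ takes at most two consecutive values. By (b), they agree in block 3.

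*Step 3: The state is ready.* Let $x\in I^6$, put $y=\lfloor(x-t)/U\rfloor$, and measure time in units of $U$. By (a), the route contains bits $j_1$ and $j_2$ between $f$ and $f'$ that belong to blocks 1 and 4 and are ones of $y$. By (2), the time from leaving $j_1$ to entering $j_2$ is $V+O(1)$, where
$$V=(y\bmod2^{j_2})-(y\bmod2^{j_1+1}).$$
No old fiber fits into this time. So the bits between $j_1$ and $j_2$ have binary value $V+O(1)$. The number $V$ is a multiple of $2^w$ and has a one in block 2. These bits therefore agree with $y$ in block 3. By (c), we have $\kappa=1$.

By (2), any bit $j$ with $6\le j<4w$ that is in the route is entered by time $o+2^j+O(1)$, and it is left no earlier than $o+2^j-O(1)$. So a bit of block 3 can occur only between $j_1$ and $j_2$. Thus every $x\in I^6$ uses exactly the ones of $Y$ in block 3. Let $g$ be one of them. Then (R2) holds by (b).

The same bounds show that no bit above $g$ and below $4w$ precedes $g$. Since $\kappa=1$ and $g$ precedes $f'$, every old fiber before $g$ is wild. This proves (R3). Lemma 16(v) and (4) give $\delta=O(D_{\ell-12w})\le D_{\ell-11w}$, which is (R4) at level $\ell-6w$. Finally, (R1) holds because the step is clean. ∎

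## Appendix H: Proof of Theorem 5

(i) Put $L=\lfloor M/z\rfloor$. Lemma 8(i) gives
$$G(M,k)\ge2^M(1-2^{-L})^z\ge\tfrac{17}{18}\,2^M .$$
If $d_M>B$, then $B+1\le2^{M-1}$. Suppose that $d_M\le B$, so that all $e_i\ge0$. If some $e_i>D_{i-1}/9$, then $B+1\le D_M<\frac{17}{18}2^M$. In the remaining case, apply Lemma 10.

(ii) The estimate for $G$ follows from Lemma 8(iii). For the basis, we choose the lightest of several encodings, an idea familiar from bus-invert coding [8]. Put $r=2\lfloor(M-2)/4\rfloor$ and $v=(2^r-1)/3$. Take the $M$ numbers
$$1,2,4,\dots,2^{M-3},\ v,\ 2v .$$
An integer $x<2^r$ needs at most $r\le k$ of them.

Now let $2^r\le x<2^{M-2}$. For $j<r$, the fractional part of $v/2^{j+1}$ lies in $[1/4,3/4]$. Three consecutive terms of a progression with this difference cannot all lie in $[1/2,1)$ modulo $1$. So at most two of $x$, $x-v$, and $x-2v$ have a one in binary position $j$. One of the three therefore has at most $M-2-r/3$ ones. Hence $x$ needs at most $M-1-r/3\le5M/6\le k$ of the numbers. ∎
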